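\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Complexity of the Minimum Cost Homomorphism Problem for Balanced Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a fixed digraph, possibly with loops. The problem MinHOMP($H$) asks for a cheapest homomorphism of an input digraph to $H$, given a cost for sending each input vertex to each vertex of $H$. Gutin and Kim showed that this problem is NP-hard whenever it is NP-hard for the bipartite representation of $H$, and that the converse fails. The bipartite representation governs the balanced inputs of height one. We ask how much of the converse is recovered by allowing greater heights.

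We prove that, for a connected unbalanced digraph $H$ on $n$ vertices, MinHOMP($H$) is polynomial time solvable on balanced inputs if $H$ has a $k$-Min-Max ordering for some $k$ or a \emph{twisted} ordering, which closes up with one reversal. Otherwise it is NP-hard already on inputs of height at most $n$. The bound $n$ is best possible for every $n\ge3$. For multipartite tournaments with possible loops it can be replaced by $4$, which is again best possible. We also classify the problem on inputs homomorphic to any fixed directed cycle.
\end{abstract}

\section{Introduction}

In their study of reflexive multipartite tournaments, Gutin and Kim \cite{GK} proposed a way to prove hardness of the minimum cost homomorphism problem without designing a reduction. One passes from a digraph $H$ to its bipartite representation $BG(H)$ and applies the classification for undirected graphs. If the problem is NP-hard for $BG(H)$, then it is NP-hard for $H$ \cite[Lemma 3.4]{GK}. They noted that the converse fails for the digraph with arcs $11,12,21$. In this paper we extend $BG(H)$ from two layers to any number of layers, determine exactly when the converse still fails, and find how many layers are needed.

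Digraphs may have loops; as in \cite{GK}, w.p.l.\ stands for `with possible loops'. A \emph{homomorphism} of $D$ to $H$ is a map $f:V(D)\to V(H)$ that takes arcs to arcs. An instance of MinHOMP($H$) consists of a digraph $D$ and costs $c_v(x)$ for $x\in V(D)$, $v\in V(H)$. The task is to find a homomorphism minimizing $\sum_x c_{f(x)}(x)$, or to report that there is none. The problem originates in \cite{GRYT}.

For unrestricted inputs its complexity is known. Undirected graphs were classified by Gutin, Hell, Rafiey and Yeo \cite{GHRY}, and reflexive digraphs by Gupta, Hell, Karimi and Rafiey \cite{GHKR}. Gutin, Rafiey and Yeo \cite{GRY} introduced $k$-Min-Max orderings and showed that they lead to polynomial algorithms. Hell and Rafiey \cite{HR} proved that all other connected digraphs give NP-hard problems, and Takhanov \cite{T} obtained a dichotomy for arbitrary relational structures. For restricted inputs, Kolmogorov, Rol\'{\i}nek and Takhanov \cite{KRT} showed that hardness persists on every class that is closed under inverse homomorphisms and has unbounded chromatic number. The classes considered here are closed under inverse homomorphisms but have chromatic number at most three, and on them some hard problems do become easy.

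A digraph is \emph{balanced of height at most $h$} if it has a homomorphism to the directed path $\vec P_h$ with $h$ arcs. Let $BG_h(H)=H\times\vec P_h$, so that $BG_1(H)$ is an orientation of $BG(H)$. On inputs of height at most $h$, MinHOMP($H$) is equivalent to MinHOMP($BG_h(H)$). Thus \cite{HR} decides the complexity for any single value of $h$. It does not tell us which digraphs are easy for all $h$, or how late hardness can first appear.

We answer both questions. Let $H$ be a connected unbalanced digraph on $n$ vertices.
\begin{itemize}
\item MinHOMP($H$) is polynomial time solvable on balanced inputs if $H$ has a $k$-Min-Max ordering for some $k$, or a \emph{twisted} ordering, in which the direction is reversed once on the way around the cyclic partition of $H$. Otherwise it is NP-hard on inputs of height at most $n$ (Theorem \ref{main}). So the converse of the lemma of Gutin and Kim holds for $BG_n(H)$, except for digraphs with a twisted ordering. Their counterexample is such a digraph.
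\item The same two kinds of ordering, together with a parity condition, determine the complexity on inputs homomorphic to a fixed directed cycle, and in particular on bipartite inputs (Theorem \ref{cyclic}).
\item Height $n$ is needed for some $H$, for every $n\ge3$ (Theorem \ref{sharp}). For multipartite tournaments w.p.l., height $4$ suffices and is sometimes needed (Theorem \ref{multi}).
\end{itemize}

Our proofs use the pair digraph of \cite{HR}. Like the algorithm in \cite{HR}, we orient its components in order of decreasing height. The main new step is to do this one interval of layers at a time, which lets us turn an ordering of a short piece of an infinite periodic digraph into a periodic ordering of the whole. Similar constraints on pairs occur in level planarity \cite{R,BRS}. Theorem \ref{cyclic} also has the flavor of Negami's theorem \cite{N} that a connected graph with a finite regular planar cover has a planar cover of degree one or two.

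\section{Additional Terminology and Notation}

Walks may use arcs in either direction, and connectivity refers to the underlying graph. The \emph{net length} of a walk is the number of its forward arcs minus the number of its backward arcs. Two walks are \emph{congruent} if they have the same pattern of forward and backward arcs. The \emph{period} of a connected digraph is the greatest common divisor of the net lengths of its closed walks. It is $0$ exactly when the digraph is balanced. We write $\vec C_k$ for the directed $k$-cycle, where $\vec C_1$ is a loop. In the product $H\times G$, there is an arc from $(u,i)$ to $(v,j)$ when $uv\in A(H)$ and $ij\in A(G)$.

Let $<$ and $<'$ be linear orders on sets $S$ and $S'$ of vertices. The pair $(<,<')$ is \emph{compatible} if, for all $u,v\in S$ and $u',v'\in S'$,
\[
uu',\,vv' \text{ are arcs},\quad u<v,\quad v'<'u'\qquad\Longrightarrow\qquad uv',\,vu'\text{ are arcs}.
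\]
Equivalently, the coordinatewise minimum and maximum of two arcs from $S$ to $S'$ are arcs. Reversing both orders preserves compatibility.

A \emph{$k$-Min-Max ordering} of $H$ consists of a partition $V_0,\dots,V_{k-1}$ of $V(H)$ such that every arc goes from some $V_i$ to $V_{i+1}$, and linear orders $<_i$ on $V_i$ such that every pair $(<_i,<_{i+1})$ is compatible. Indices are taken modulo $k$. For $k=1$ this is a \emph{Min-Max ordering}.

Let $H$ be connected with period $d\ge1$. It has a homomorphism to $\vec C_d$, unique up to rotation. Let $V_0,\dots,V_{d-1}$ be its classes, and let $<_i$ be linear orders on them such that $(<_i,<_{i+1})$ is compatible for $0\le i<d-1$. These orders form
\begin{itemize}
\item a \emph{straight ordering} if $(<_{d-1},<_0)$ is compatible;
\item a \emph{twisted ordering} if $(<_{d-1},>_0)$ is compatible, where $>_0$ is the reverse of $<_0$.
\end{itemize}
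A straight ordering is a $d$-Min-Max ordering. Conversely, if $H$ has a $k$-Min-Max ordering, then $k$ divides $d$, and restricting the orders to the sets $V_i$ gives a straight ordering. For $d=1$, a twisted ordering is an order in which arcs $uu',vv'$ with $u<v$ and $u'<v'$ force the arcs $uv',vu'$.

A \emph{layered} digraph has its vertices partitioned into finite layers, indexed by integers, so that every arc goes from some layer $t$ to layer $t+1$. By a Min-Max ordering of a layered digraph we mean linear orders on the layers such that consecutive ones are compatible. For a finite layered digraph, this exists if and only if a Min-Max ordering in the previous sense does: list the layers one after another.

Let $L(H)$ be the infinite layered digraph with vertices $v_t$ ($v\in V(H)$, $t\in\Z$) and arcs $u_tv_{t+1}$ ($uv\in A(H)$). Then $BG_h(H)$ is induced by the layers $0,\dots,h$, and $BG(H)$ is the underlying graph of $BG_1(H)$. We write $b(H)$ for the number of components of $BG(H)$ that contain an edge. The \emph{depth} $\delta(H)$ is the least $h$ such that $BG_h(H)$ has no Min-Max ordering, and is $\infty$ if there is no such $h$.

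A digraph $H$ is connected with period $d\ge1$ if and only if $L(H)$ has exactly $d$ components, permuted cyclically by the shift $v_t\mapsto v_{t+1}$. In this case the \emph{cover} of $H$ is the component
\[
X=L(H)[\{v_t:\ v\in V_{t\bmod d}\}],
\]
and $\sigma$ denotes its automorphism $v_t\mapsto v_{t+d}$. Straight orderings of $H$ correspond to Min-Max orderings of $X$ preserved by $\sigma$. Twisted orderings correspond to Min-Max orderings of $X$ reversed by $\sigma$.

The \emph{pair digraph} $F^*$ of a digraph $F$ has as vertices the ordered pairs of distinct vertices of $F$. It has an arc from $(x,y)$ to $(x',y')$ if $xx'$ and $yy'$ are arcs of $F$ and at least one of $xy',yx'$ is not. When $F$ is layered we keep only pairs within a layer, so that $F^*$ is layered too. Orders on the layers of $F$ form a Min-Max ordering if and only if
\begin{equation}\label{pair}
x<y\iff x'<y'\qquad\text{for every arc $(x,y)(x',y')$ of $F^*$.}
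\end{equation}

\section{Preliminary Results}

We use the following known results.

\begin{theorem}[\cite{GRY,HR}]\label{dich}
Let $H$ be a finite connected digraph w.p.l. If $H$ has a $k$-Min-Max ordering for some $k\ge1$, then MinHOMP($H$) is polynomial time solvable. Otherwise it is NP-hard.
\end{theorem}

For disconnected $H$, the problem is polynomial time solvable if it is so for every component, and NP-hard if it is NP-hard for some component. Likewise, $\delta(H)$ is the minimum of the depths of the components. So it suffices to study connected digraphs.

\begin{lemma}[{\cite[Lemma 2.36]{HN}, \cite[Lemma 2.5]{HR}}]\label{climb}
Let $P_1,\dots,P_r$ be walks in layered digraphs that start in layer $s$, end in layer $t\ge s$, and use only the layers $s,\dots,t$. Then there are congruent walks $Q_1,\dots,Q_r$ such that $Q_i$ has the same first and last vertices as $P_i$ and uses only arcs of $P_i$.
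\end{lemma}

The cited statements are for $r=2$, and the general case follows by repetition.

The next lemma translates our complexity questions into questions about orderings. Its reduction extends that of \cite[Lemma 3.4]{GK} and is a simple case of the lifting used in \cite{KRT}.

\begin{lemma}\label{red}
Let $H$ be a digraph w.p.l.
\begin{enumerate}
\item[(i)] On inputs of height at most $h$, MinHOMP($H$) is polynomial time solvable if $h<\delta(H)$, and NP-hard otherwise.
\item[(ii)] Let $H$ be connected with period $d\ge1$ and cover $X$, and let $q=k/\gcd(k,d)$. On inputs homomorphic to $\vec C_k$, MinHOMP($H$) is polynomial time solvable if $X$ has a Min-Max ordering preserved by $\sigma^q$, and NP-hard otherwise.
\end{enumerate}
\end{lemma}
\pf Let $G$ be $\vec P_h$ or $\vec C_k$. We first show that MinHOMP($H$) on inputs homomorphic to $G$ is polynomially equivalent to MinHOMP($H\times G$). Given an input $D$ of the former problem, set $c_{(v,i)}(x)=c_v(x)$. A cheapest homomorphism to $H\times G$ projects to a cheapest homomorphism to $H$. Conversely, let $D$ be an input of the latter problem; we may assume it is connected. There are at most $|V(G)|$ homomorphisms $g$ of $D$ to $G$, and they are easily listed. For each of them, solve MinHOMP($H$) with $c_v(x)=c_{(v,g(x))}(x)$, and take the best result.

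(i) Suppose that a component of $BG_h(H)$ has an $\ell$-Min-Max ordering for some $\ell$. Two of its vertices in the same layer are joined by a walk of net length $0$, so they lie in the same class. Restricting the orders to the layers therefore gives a Min-Max ordering. Also, a digraph has a Min-Max ordering if and only if all its components do. Now apply Theorem \ref{dich}.

(ii) Since $qd$ is the least common multiple of $k$ and $d$, each component of $H\times\vec C_k$ is isomorphic to the quotient of $X$ by $\sigma^q$. This quotient has period $qd$, and its straight orderings correspond to the Min-Max orderings of $X$ preserved by $\sigma^q$. Apply Theorem \ref{dich} again. \qed

\medskip

If $H$ is connected and balanced, then $H$ is isomorphic to a component of $BG_h(H)$ as soon as $h$ reaches the height of $H$. Moreover, every component of every $BG_h(H)$ is isomorphic to an induced subdigraph of $H$. So either $H$ has a Min-Max ordering and $\delta(H)=\infty$, or $\delta(H)$ is at most the height of $H$, which is less than $|V(H)|$. The unbalanced case remains.

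\section{Balanced Inputs}

The following two theorems are our main results.

\begin{theorem}\label{main}
Let $H$ be a connected digraph w.p.l.\ with $n$ vertices and period $d\ge1$. If $H$ has a straight or a twisted ordering, then $\delta(H)=\infty$ and MinHOMP($H$) is polynomial time solvable on balanced inputs. Otherwise
\[
\delta(H)\le\min\{\,n-d+1,\ b(H)-d+2\,\},
\]
and MinHOMP($H$) is NP-hard on balanced inputs of height at most $\delta(H)$.
\end{theorem}

\begin{theorem}\label{cyclic}
Let $H$ be a connected digraph w.p.l.\ with period $d\ge1$, and let $k\ge1$. On inputs homomorphic to $\vec C_k$, MinHOMP($H$) is polynomial time solvable if $H$ has a straight ordering, or if $H$ has a twisted ordering and $k/\gcd(k,d)$ is even. Otherwise it is NP-hard.
\end{theorem}

A \emph{window} is an interval $J=[s,t]$ of integers, and its \emph{height} is $t-s$. We put $J^+=[s,t+1]$ and $J^-=[s-1,t]$. For a layered digraph $X$, let $X[J]$ be the subdigraph induced by the layers in $J$. A \emph{strand} of $J$ is a component of $X[J]$ that meets both layer $s$ and layer $t$. In particular, the strands of $[t,t]$ are the vertices of layer $t$. If $J\subseteq J'$, then every strand of $J'$ contains a strand of $J$, since a walk across $J'$ has a subwalk that crosses $J$ and stays inside it.

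For a connected digraph $H$ of period $d\ge1$, let $m(H)$ be the least $m$ such that, in the cover of $H$, every window of height $m$ has at most one strand. All higher windows then have at most one strand as well. We start by bounding $m(H)$.

Call a vertex \emph{inner} if it has both an in-neighbor and an out-neighbor. Define a digraph $\partial H$ whose vertices are the $b(H)$ components of $BG(H)$ that contain an edge. For each inner vertex $v$ of $H$, it has an arc $e_v$ from the component containing $v_1$ to the component containing $v_0$. Parallel arcs are identified. This is a version of the classical inverse of the line digraph construction \cite{HaN}.

\begin{lemma}\label{strands}
Let $H$ be connected with $n$ vertices and period $d\ge1$. Then $\partial H$ is connected with period $d$, and $m(H)\le m(\partial H)+1$. Moreover,
\[
m(H)\le\min\{\,n-d,\ b(H)-d+1\,\}.
\]
\end{lemma}
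\pf For each vertex $C$ of $\partial H$ and each $t$, the digraph $L(H)$ contains a copy $C_t$ of $C$ between layers $t$ and $t+1$. These copies cover $L(H)$. Two different copies share a vertex exactly when they are of the form $C_t,C'_{t+1}$ with $CC'\in A(\partial H)$, that is, when they are adjacent as vertices of $L(\partial H)$. This gives a bijection between the components of $L(H)$ and those of $L(\partial H)$, which commutes with the shift. Hence $\partial H$ is connected with period $d$. In the same way, the strands of $[s,t+1]$ in a component of $L(H)$ correspond to the strands of $[s,t]$ in the corresponding component of $L(\partial H)$. Hence $m(H)\le m(\partial H)+1$.

We prove the last inequality by induction on $n$. If $H$ is a directed cycle, then $n=b(H)=d$ and $m(H)=0$. Otherwise $BG(H)$ is not a perfect matching, and as it has $2n$ vertices, $b(H)<n$. By induction, $m(H)\le m(\partial H)+1\le b(H)-d+1\le n-d$. \qed

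\medskip

A \emph{band} of a window $J$ is a strand of $J$ in the pair digraph $X^*$. The first coordinates of the pairs in a band $B$ lie in one strand $K$ of $J$ in $X$, and the second coordinates lie in one strand $K'$. We say that $B$ has \emph{type} $(K,K')$. Exchanging the coordinates of all pairs in $B$ gives a band $B^r$ of type $(K',K)$. By (\ref{pair}), in a Min-Max ordering of $X[J]$ the pairs of a band are all increasing or all decreasing.

\begin{lemma}\label{bands}
Let $X$ be a layered digraph and let $K,K'$ be strands of $J=[s,t]$.
\begin{enumerate}
\item[(i)] If $K\ne K'$, there is exactly one band $B(K,K')$ of type $(K,K')$. It contains every pair of $K\times K'$ in layer $s$ or layer $t$.
\item[(ii)] If $X[J]$ has a Min-Max ordering, then either there is no band of type $(K,K)$, or there are exactly two, $B$ and $B^r$.
\end{enumerate}
\end{lemma}
\pf (i) Take $(x,y)\in K\times K'$ in layer $s$ and $(x',y')\in K\times K'$ in layer $t$. By Lemma \ref{climb} there are congruent walks from $x$ to $x'$ in $K$ and from $y$ to $y'$ in $K'$. No arc joins $K$ and $K'$, so together they form a walk in $X^*[J]$. Thus all these pairs lie in one band. Every band of type $(K,K')$ contains such a pair.

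(ii) Fix a Min-Max ordering $<$ of $X[J]$. It suffices to show that at most one band of type $(K,K)$ is increasing. Let $a$ and $z$ be the least and the greatest vertex of $K$ in layer $s$. We show that every increasing band $B$ of type $(K,K)$ contains $(a,z)$.

Take a walk in $B$ from layer $s$ to a pair $(x^*,y^*)$ in layer $t$. Take also walks in $K$ from $a$ to $x^*$ and from $z$ to $y^*$. By Lemma \ref{climb} we may assume that these three walks are congruent. Denote their $i$th vertices by $(x_i,y_i)$, $p_i$ and $q_i$, and put
\[
u_i=\min\{x_i,p_i\},\qquad w_i=\max\{y_i,q_i\}.
\]
Since $<$ is a Min-Max ordering, $(u_i)$ and $(w_i)$ are walks congruent to the others. They lead from $a$ to $x^*$ and from $z$ to $y^*$, and $u_i\le x_i<y_i\le w_i$ for all $i$.

Consider one step of these walks, with arcs $uu',xx',yy',ww'$, where $u\le x<y\le w$ and $u'\le x'<y'\le w'$. Suppose that $uw'$ and $wu'$ are both arcs. The maximum of $uw'$ and $xx'$ is $xw'$, and the minimum of $xw'$ and $yy'$ is $xy'$. The maximum of $wu'$ and $xx'$ is $wx'$, and the minimum of $wx'$ and $yy'$ is $yx'$. So $xy'$ and $yx'$ are both arcs, although $(x,y)(x',y')$ is an arc of $X^*$. This contradiction shows that $(u,w)(u',w')$ is an arc of $X^*$. Hence the pairs $(u_i,w_i)$ form a walk in $X^*[J]$ from $(a,z)$ to $(x^*,y^*)$, and $(a,z)\in B$. \qed

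\medskip

The next lemma is the heart of the proof.

\begin{lemma}\label{periodic}
Let $H$ be connected with period $d\ge1$ and cover $X$, and let $m=m(H)$. Suppose that $BG_{m+1}(H)$ has a Min-Max ordering. Then $H$ has a straight or a twisted ordering. If, in addition, $X$ has a Min-Max ordering preserved by an odd power of $\sigma$, then $H$ has a straight ordering.
\end{lemma}
\pf All windows in this proof have height at most $m+1$. For each such window $J$, the digraph $X[J]$ is isomorphic to an induced subdigraph of $BG_{m+1}(H)$, so it has a Min-Max ordering. In particular, $B\ne B^r$ for every band $B$.

In each window we will \emph{select} exactly one band from each pair $\{B,B^r\}$, subject to three conditions.
\begin{enumerate}
\item[(S1)] If a band $B$ of $J$ is contained in a band $B'$ of $J^+$ or of $J^-$, then $B$ is selected if and only if $B'$ is.
\item[(S2)] For distinct strands $K,K'$ of $J$, write $K\prec_JK'$ if $B(K,K')$ is selected. Then $\prec_J$ is a linear order on the strands of $J$.
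\item[(S3)] Either $\sigma$ takes all selected bands to selected bands, or it takes all selected bands to unselected bands.
\end{enumerate}

Such a selection yields the required ordering. Indeed, by (S2), $\prec_{[t,t]}$ is a linear order on layer $t$. The bands of $[t,t]$ are the single pairs. The two ends of an arc of $X^*$ from layer $t$ to layer $t+1$ lie in the same band of $[t,t+1]$, so (S1) gives (\ref{pair}). We thus obtain a Min-Max ordering of $X$. It is preserved by $\sigma$ in the first alternative of (S3) and reversed by $\sigma$ in the second.

We construct the selection by downward induction on the height.

\medskip\noindent{\bf Heights $m$ and $m+1$.} Arrange these windows in the sequence
\[
\dots,\ [0,m],\ [0,m+1],\ [1,m+1],\ [1,m+2],\ \dots
\]
Each has at most one strand, so (S2) is trivial. By Lemma \ref{bands}(ii), each has either no band or exactly two bands, which are reverses of each other. Suppose that two consecutive windows in the sequence both have bands. Each band of the larger window contains a band of the smaller one, so containment matches the two bands of one with the two bands of the other. Therefore, along a maximal run of consecutive windows that have bands, the bands form two chains, exchanged by reversal. Condition (S1) says that we must select one whole chain in each run.

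If some window in the sequence has no band, then neither have its translates under powers of $\sigma$. All runs are then finite, and no nonzero power of $\sigma$ fixes a run. Select a chain in one run from each orbit, together with all its translates. The first alternative of (S3) holds.

Otherwise the whole sequence is a single run. Select either chain. As $\sigma$ either fixes both chains or exchanges them, (S3) holds. If $X$ has a Min-Max ordering preserved by $\sigma^q$ with $q$ odd, then one chain consists of increasing pairs and the other of decreasing pairs. So $\sigma^q$ fixes both chains, and hence so does $\sigma$. In this situation the first alternative of (S3) holds, as needed for the last assertion of the lemma.

\medskip\noindent{\bf Heights below $m$.} Let $J=[s,t]$ have height less than $m$, and suppose that the selection has been made in all higher windows. It suffices to make a selection in $J$ that satisfies (S1) and (S2). We can then transfer it to the translates of $J$ under powers of $\sigma$, following the alternative of (S3) already fixed.

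Call a band $B$ of $J$ \emph{upper} if an arc of $X^*$ goes from $B$ to layer $t+1$. This happens exactly when $B$ lies in a band of $J^+$, which we denote by $B^+$. Define \emph{lower} bands and $B^-$ symmetrically. We select an upper band $B$ if and only if $B^+$ is selected, and a lower band $B$ if and only if $B^-$ is selected. These rules agree when $B$ is both upper and lower. In that case $B^+$ and $B^-$ lie in a common band of $[s-1,t+1]$, a window of height at most $m+1$, and (S1) applies to both. So (S1) holds for $J$, whatever we do with the remaining bands. It remains to achieve (S2).

Let $U$ be the set of strands of $J$ from which an arc of $X$ goes to layer $t+1$. Each $K\in U$ lies in a strand $K^+$ of $J^+$. For distinct $K,K'\in U$, write $K<_UK'$ if $B(K,K')$ is upper and selected. Note that $B(K,K')$ can be upper only if $K,K'\in U$.

\medskip\noindent{\bf Claim 1:} \emph{The relation $<_U$ has no directed cycle.}

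If $K<_UK'$, then $B(K,K')^+$ is a selected band of type $(K^+,K'^+)$. So either $K^+=K'^+$ or $K^+\prec_{J^+}K'^+$. By (S2) for $J^+$, all strands on a cycle of $<_U$ therefore lie in one strand $M$ of $J^+$. By Lemma \ref{bands}(ii), there is only one selected band $B$ of type $(M,M)$. Choose a vertex $x_K$ in layer $t$ of each strand $K$ on the cycle. For each step $K<_UK'$ of the cycle, Lemma \ref{bands}(i) gives $(x_K,x_{K'})\in B(K,K')\subseteq B$. But in a Min-Max ordering of $X[J^+]$ the pairs of $B$ are all increasing or all decreasing, so they cannot form a cycle. This proves Claim 1.

\medskip\noindent{\bf Claim 2:} \emph{There is a function $\varphi:U\to\Z$ such that $K<_UK'$ if and only if $\varphi(K)<\varphi(K')$.}

Suppose that distinct $K,K'\in U$ are unrelated by $<_U$, that is, $B(K,K')$ is not upper. Let $x\in K$ and $y\in K'$ be any vertices in layer $t$ that have out-neighbors. The pair $(x,y)$ belongs to $B(K,K')$, so no arc of $X^*$ leaves it. Thus $xy'$ and $yx'$ are arcs whenever $xx'$ and $yy'$ are, which means that $x$ and $y$ have the same out-neighbors.

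Now let $K''\in U$ be a third strand such that $B(K,K'')$ is upper. Then $X^*$ has an arc $(x,z)(x',z')$ with $x\in K$ and $z\in K''$ in layer $t$. Choose $y\in K'$ in layer $t$ with an out-neighbor. Since $x$ and $y$ have the same out-neighbors, $(y,z)(x',z')$ is also an arc of $X^*$. Hence $B(K',K'')$ is upper and $B(K',K'')^+=B(K,K'')^+$.

The same holds with $K$ and $K'$ exchanged, so $K$ and $K'$ are related in the same way to every third strand. Consequently, being equal or unrelated is an equivalence relation on $U$, and $<_U$ induces a tournament on its classes. By Claim 1 this tournament is transitive, which proves Claim 2.

\medskip

Symmetrically, let $D$ be the set of strands entered by an arc from layer $s-1$. There is a function $\psi:D\to\Z$ such that $B(K,K')$ is lower and selected if and only if $\psi(K)<\psi(K')$. No two strands in $U\cap D$ satisfy both $\varphi(K)<\varphi(K')$ and $\psi(K)>\psi(K')$, since $B(K,K')$ and its reverse are not both selected.

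Order $U\cap D$ lexicographically by $(\varphi,\psi)$, breaking ties arbitrarily. Both $\varphi$ and $\psi$ are nondecreasing in this order. So it extends to a linear order on $U$ in which $\varphi$ is nondecreasing, and to a linear order on $D$ in which $\psi$ is nondecreasing. These two orders agree on $U\cap D$, and so they can be merged. Adding the other strands arbitrarily, we obtain a linear order on all strands of $J$ that agrees with every selection made so far.

Select the undecided bands $B(K,K')$, $K\ne K'$, according to this order. From each undecided pair of bands of type $(K,K)$, select either one. Now (S2) holds, and the induction is complete. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{main}:} Suppose that $H$ has a straight or a twisted ordering. Then its cover $X$ has a Min-Max ordering preserved by $\sigma^2$. Since $L(H)$ is a disjoint union of translates of $X$, we have $\delta(H)=\infty$. Every balanced digraph is homomorphic to $\vec C_{2d}$, so Lemma \ref{red}(ii) gives a polynomial algorithm for balanced inputs.

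If $H$ has neither kind of ordering, then $\delta(H)\le m(H)+1$ by Lemma \ref{periodic}. The stated bound follows from Lemma \ref{strands}, and NP-hardness from Lemma \ref{red}(i). \qed

\medskip

\noindent{\bf Proof of Theorem \ref{cyclic}:} Let $q=k/\gcd(k,d)$. By Lemma \ref{red}(ii), we must decide when $X$ has a Min-Max ordering preserved by $\sigma^q$. A straight ordering gives one, and so does a twisted ordering if $q$ is even. Conversely, suppose that $X$ has such an ordering. Then every $BG_h(H)$ has a Min-Max ordering. By Lemma \ref{periodic}, $H$ has a straight or a twisted ordering, and it has a straight one if $q$ is odd. \qed

\medskip

We can now state the converse of the lemma of Gutin and Kim.

\begin{corollary}\label{converse}
Assume P $\ne$ NP, and let $H$ be a connected digraph w.p.l.\ on $n$ vertices.
\begin{enumerate}
\item[(i)] MinHOMP($H$) is NP-hard if and only if either MinHOMP($BG_n(H)$) is NP-hard, or $H$ is unbalanced and has a twisted ordering but no straight ordering.
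\item[(ii)] If the period of $H$ is odd (for instance, if $H$ has a loop), then MinHOMP($H$) is polynomial time solvable on bipartite inputs if and only if it is so on balanced inputs of height at most $n$.
\end{enumerate}
\end{corollary}
\pf Part (i) follows from Theorems \ref{dich} and \ref{main}, Lemma \ref{red}(i), and the remark on balanced digraphs at the end of Section 3. For (ii), note that the bipartite digraphs are those homomorphic to $\vec C_2$, and compare Theorem \ref{cyclic} for $k=2$ with Theorem \ref{main}. \qed

\section{Sharp Bounds and Multipartite Tournaments}

We first show that the bound $n-d+1$ is attained. Let $d\ge1$, and let $n\ge3d$ be a multiple of $d$. Let $W_{n,d}$ have vertex set $\Z_n$, the arcs from $i$ to $i+1$ for all $i$, and one \emph{chord} from $0$ to $d+1$. Its period is $\gcd(n,n-d)=d$. For $d=1$ this is the digraph of Wielandt's extremal primitive matrix \cite{W}.

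\begin{theorem}\label{sharp}
We have $\delta(W_{n,d})=n-d+1$. In particular, for every $n\ge3$, the largest finite depth of a digraph w.p.l.\ on $n$ vertices is exactly $n$.
\end{theorem}
\pf The digraph $BG_h(W_{n,d})$ consists of $n$ disjoint directed paths
\[
\Lambda_j=\{(j+t)_t:\ 0\le t\le h\},\qquad j\in\Z_n,
\]
together with one chord between layers $t$ and $t+1$ for each $t=0,\dots,h-1$. This chord goes from $\Lambda_{-t}$ to $\Lambda_{d-t}$.

Consider a Min-Max ordering. There is only one chord between two consecutive layers, so any two of the paths form a directed path in the pair digraph. By (\ref{pair}), the paths appear in the same order in all layers. Each chord must join two paths that are consecutive in this order. Otherwise, compatibility applied to the chord and to an arc of an intermediate path would force further chords between the same two layers. Conversely, an order of the paths in which every chord joins consecutive paths gives a Min-Max ordering, since no two arcs then cross.

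So a Min-Max ordering exists if and only if the graph on $\Z_n$ with edges $\{-t,d-t\}$, $0\le t<h$, is a disjoint union of paths. This is a subgraph of a union of $d$ disjoint cycles of length $n/d\ge3$. It first contains a whole cycle when $t=0,d,\dots,n-d$ all occur, that is, when $h=n-d+1$. The last assertion follows by taking $d=1$ and using Theorem \ref{main} and the remarks on disconnected and balanced digraphs in Section 3. \qed

\medskip

For the classes studied in \cite{GK}, a constant height is enough. If $H$ is connected and reflexive, then $b(H)=d=1$, and so $\delta(H)\le2$ or $\delta(H)=\infty$. A twisted ordering, applied to pairs of loops, forces all arcs to be present, in which case every ordering is straight. Thus a reflexive digraph $H$ has a Min-Max ordering if and only if $BG_2(H)$ has one. A characterization of these digraphs by forbidden induced subdigraphs is given in \cite{GHKR}.

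Now we allow loops to be missing. A \emph{semicomplete multipartite digraph w.p.l.} has at least two partite sets, at least one arc between any two vertices in different partite sets, and no arcs other than loops inside a partite set. It is a \emph{multipartite tournament w.p.l.} if it has no directed $2$-cycle.

\begin{theorem}\label{multi}
If $H$ is a semicomplete multipartite digraph w.p.l., then $\delta(H)\le4$ or $\delta(H)=\infty$. The value $4$ is attained by a loopless $3$-partite tournament.
\end{theorem}
\pf The digraph $W_{4,1}$ is a tournament with partite sets $\{0\},\{2\},\{1,3\}$, and it has depth $4$ by Theorem \ref{sharp}.

Any two vertices of $H$ are joined by a walk of length at most two. So if $H$ is balanced, its height is at most $2$ and we are done. Let $H$ have period $d\ge1$, and put $G=\partial H$. By Lemma \ref{strands}, $G$ is connected with period $d$. We will show that
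\begin{equation}\label{goal}
|V(G)|\le d+2\qquad\text{or}\qquad b(G)\le d+1 .
\end{equation}
Lemma \ref{strands} then gives $m(G)\le2$ and $m(H)\le3$. If $BG_4(H)$ has a Min-Max ordering, it follows from Lemma \ref{periodic} and Theorem \ref{main} that $\delta(H)=\infty$, as required.

Color each arc $e_v$ of $G$ by the partite set of $v$, keeping parallel arcs distinct for this purpose. If $uv\in A(H)$ and $u,v$ are inner, then the head of $e_u$ is the tail of $e_v$. So any two arcs of different colors are \emph{consecutive}: the head of one is the tail of the other. We may assume that $|V(G)|\ge4$, since otherwise (\ref{goal}) holds.

\medskip\noindent{\bf Case 1:} Some vertex $x$ is incident with all arcs of $G$. The arcs entering $x$ lie in one component of $BG(G)$, and so do the arcs leaving $x$. Hence $b(G)\le2\le d+1$.

\medskip\noindent{\bf Case 2:} No vertex is incident with all arcs of $G$. Then at least two colors occur. Indeed, suppose that all inner vertices of $H$ lie in one partite set, and take a vertex $w$ in another. As $w$ is not inner, it dominates all inner vertices or is dominated by all of them. So all arcs of $G$ have a common tail or a common head, a contradiction.

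Since $G$ is connected, has at least four vertices, and has no vertex incident with all arcs, it has two vertex-disjoint arcs $px$ and $yq$ (possibly loops). They have the same color, say red. Every arc of another color is consecutive with both, so it is $xy$ or $qp$. By symmetry we may assume that $xy$ is an arc that is not red. Then every red arc enters $x$ or leaves $y$.

Suppose that $qp$ is also an arc that is not red. Then every red arc also enters $q$ or leaves $p$. Since $x\ne q$ and $y\ne p$, every red arc is $px$ or $yq$. Thus $G$ is a directed $4$-cycle, and $|V(G)|=d$.

Otherwise every arc of $G$ enters $x$, leaves $y$, or equals $xy$. Each of these three sets of arcs lies in one component of $BG(G)$, so $b(G)\le3$. If $G$ contains $xx$, $yy$ or $yx$, then two of the three sets lie in the same component, and $b(G)\le2\le d+1$. If it contains none of them, then sending $x$ to $0$, $y$ to $1$ and all other vertices to $2$ is a homomorphism to $\vec C_3$. So $d\ge3\ge b(G)$. In all cases (\ref{goal}) holds. \qed

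\section{Concluding Remarks}

The conditions in our theorems can be tested in polynomial time. By \cite[Theorem 2.1]{HR}, a finite layered digraph has a Min-Max ordering if and only if no component of its pair digraph contains both $(x,y)$ and $(y,x)$. (Pairs from different layers need not be considered, because the difference of their layers is constant along a walk.) Testing $BG_1(H),\dots,BG_n(H)$ therefore determines $\delta(H)$. It also follows that a connected unbalanced digraph $H$ has a straight or a twisted ordering if and only if $H^*$ has no walk of net length zero from a pair $(u,v)$ to $(v,u)$.

Two digraphs from the last section of \cite{GK} illustrate the two kinds of hardness. The first has arcs $12,23,24,33,44$, and its complexity was left open there. Its pair digraph contains the walk
\[
(3,4)\leftarrow(2,4)\leftarrow(1,2)\rightarrow(2,3)\rightarrow(4,3),
\]
which has net length zero and lifts to three consecutive layers. So the problem is NP-hard already on inputs of height $2$, although the bipartite representation is a union of paths.

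The second is the loopless acyclic $3$-partite tournament with arcs $12,23,34,14,24$, which has period $1$. The walk
\[
(1,2)\rightarrow(2,3)\rightarrow(3,4)\leftarrow(2,1)
\]
in its pair digraph rules out a straight ordering, so the problem is NP-hard. However, $1<3<4<2$ is a twisted ordering. Hence the problem is polynomial time solvable on all bipartite inputs, and no digraph $BG_h(H)$ reveals its hardness.

We have not attempted to list the multipartite tournaments w.p.l.\ that have a twisted ordering. It would also be interesting to know whether Theorem \ref{main} extends to problems with a single binary cost function in place of the arc relation of $H$.

\end{document}
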